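\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathsf{D}_\gamma}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\dF}{d_{\F,\Psi}}

\title{Interaction-Grounded Learning\\ without Conditional Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Interaction-Grounded Learning (IGL), an agent sees a context, acts, and receives a feedback vector whose relation to the hidden reward is unknown. Existing guarantees assume that the feedback is conditionally independent of the context or of the action. We show that neither independence is needed. The feedback may contain the whole context and the whole action, and it may be too noisy to reveal the reward. For deterministic rewards and a known isoperimetric context distribution, Lipschitz dependence on the context can replace independence. The error of the learned policy then decays as $1/n$ with no dependence on the dimension, and we prove a lower bound that matches up to a logarithmic factor. With continuous actions, Lipschitz dependence on the action suffices and the contexts are unrestricted. Independence can also be replaced by the condition that the reward is harder to compute than the feedback mechanism. These results rest on one criterion that applies to every convex class of mechanisms. For deterministic rewards it is necessary and sufficient for identifying the reward.
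\end{abstract}

\section{Introduction}

A brain-computer interface is rarely told whether it acted correctly. It sees the user's reaction and must work out what that reaction means. \citet{xie21} formalized this problem as Interaction-Grounded Learning (IGL) and solved it when the feedback depends only on the latent reward. \citet{xie22} allowed the feedback to depend on the action, provided it ignores the context. \citet{mag23} and \citet{zhang24} allowed it to depend on the context, provided it ignores the action.

In the motivating applications the feedback ignores neither. When a user imagines a number and then sees the agent's guess, the fMRI response to the guess overlaps with the slowly decaying response to the imagined number. When an eye tracker places a cursor, the subsequent gaze depends on both the cursor and the scene. Such dependence is a serious obstacle for contrastive methods, because they identify the reward as the thing that context and feedback have in common. We therefore ask:
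\begin{quote}\em\centering
Can a reward be grounded in feedback that depends on, and may even contain, both the context and the action?
\end{quote}

We show that it can. The reward need not be the only route from context and action to feedback. It is enough that the reward changes the feedback in a way the other routes cannot imitate. We obtain three results.
\begin{enumerate}
\item \textbf{Continuity can replace independence} (Theorem~\ref{thm:smooth}). A success indicator jumps, and a Lipschitz mechanism cannot imitate a jump. With $K$ actions, $n$ samples, a deterministic reward class $\F$ and a decoder class $\Psi$, our policy has suboptimality of order
\[
\Big(1+\frac{L}{h\gamma}\Big)\,\frac{K\log(|\F||\Psi|)}{\gamma^2 n}.
\]
Here $L$ is the Lipschitz constant, $\gamma$ is the advantage of the best decoder, and $h$ is the isoperimetric constant of the contexts, which is a constant for standard Gaussians in every dimension. The bound holds for arbitrarily irregular decision boundaries. It is dimension-free, although estimating the mechanism would take exponentially many samples. Its dependence on $K,L,h,\gamma,n$ and $\log|\F|$ is optimal up to a factor $\log K$ (Theorem~\ref{thm:minimax}).
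\item \textbf{Hardness can replace independence} (Theorem~\ref{thm:hard}). If the mechanism is, for example, a small circuit and the reward is hard for such circuits, then IGL is possible with no geometric assumption. The three earlier independence models are special cases of this condition.
\item \textbf{A characterization} (Theorem~\ref{thm:char}). For any convex class of mechanisms, one distance between reward functions determines which of them can be told apart, and from how many samples.
\end{enumerate}

Section~\ref{sec:bg} gives the setting and earlier results. Section~\ref{sec:concept} develops the solution concept, and Section~\ref{sec:alg} turns it into an algorithm with guarantees. Section~\ref{sec:lower} gives the lower bounds and Section~\ref{sec:disc} discusses limitations. Complete proofs are in Appendix~\ref{app}.

\section{Background}\label{sec:bg}

\paragraph{Interaction-Grounded Learning}
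A context $x\in\X$ is drawn from $d_0$. An action $a$ is drawn independently from the uniform distribution $\mu$ on $\A$, which is either a set of $K$ actions or a cube. Write $z=(x,a)$ and $\nu=d_0\times\mu$. The environment draws a latent reward $r\in\{0,1\}$ with mean $R(z)$, and then feedback $y\sim Q(\cdot\mid z,r)$. We call $Q$ the \emph{mechanism}. The learner receives a batch $\mathcal D$ of $n$ independent triples $(x,a,y)$. Norms of functions of $z$ are taken under $\nu$, and $C$ denotes a universal constant that may change between lines.

We identify a policy with its density $\pi(a|x)$ with respect to $\mu$, so its value is $V(\pi)=\E_\nu[\pi R]$. Let $\pi^\star$ be the best policy with density at most $K$. For finite $\A$ this is no restriction. For the cube, $K\ge1$ is a parameter and $\pi^\star$ is the smoothed benchmark of \citet{zhu22}. Given $f:\X\times\A\to[0,1]$, let $\pi_f$ maximize $\E_\nu[\pi f]$ over the same policies. It is computed separately for each $x$, and
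\begin{equation}\label{eq:greedy}
V(\pi^\star)-V(\pi_f)\le \E_\nu[(\pi^\star-\pi_f)(R-f)]\le K\|R-f\|_1 .
\end{equation}
The learner has a finite class $\F$ of reward functions $f(z)\in[0,1]$ and a finite class $\Psi$ of decoders $\psi(z,y)\in[0,1]$. We call $f$ \emph{deterministic} if it is $\{0,1\}$-valued. For a failure probability $\delta$, put $\dF=\log(4|\F||\Psi|/\delta)$.

Some restriction on the mechanism is unavoidable.
\begin{example}[\citealp{xie22}]
If $y=(x,a)$, the data have the same distribution for every $R$. This is so even for deterministic $R$, when $r$ is a function of $y$.
\end{example}

\paragraph{IGL with conditional independence}
Earlier models fix a partition of $\X\times\A$ into \emph{cells} $c(z)$ and assume $y\perp z\mid c(z),r$. The cell is constant in \citet{xie21}. It is the action in \citet{xie22}, and the context in \citet{mag23} and \citet{zhang24}. \citet{zhang26} extend the last model to several steps. \citet{hu24} experiment with feedback that occasionally depends on both context and action, but their sample complexity bound concerns the value of their objective rather than the learned policy.

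The closest work is \citet{xie22}. For each action they maximize the covariance of $f$ and $\psi$. They then choose between $\psi$ and $1-\psi$ using a baseline policy known to be bad. Given a perfect decoder and a separability parameter $\Delta_\F$, their error is $O(\Delta_\F^{-1}\sqrt{K^3\dF/n})$ plus that of a contextual bandit oracle.

\section{A Testing Perspective for Grounding Latent Reward}\label{sec:concept}

We restrict how the feedback varies with $z$, and place no limit on how much it reveals about $z$. The \emph{profiles} of a decoder $\psi$ are the two functions
\[
g_{\psi,r}(z)=\int\psi(z,y)\,Q(dy\mid z,r),\qquad r\in\{0,1\}.
\]

\begin{assumption}[Restricted mechanism]\label{as:mech}
The profiles of all $\psi\in\Psi$ lie in a known convex class $\G$ of functions $\X\times\A\to[0,1]$ that contains the constants.
\end{assumption}

\begin{assumption}[Informative decoder]\label{as:signal}
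For a known $\gamma\in(0,1]$, some unknown $\psi^\star\in\Psi$ satisfies $g_{\psi^\star,1}-g_{\psi^\star,0}\ge\gamma$ everywhere.
\end{assumption}

A perfect decoder is the case $\gamma=1$. Conditional independence, with decoders that read $(c(z),y)$, is the case in which $\G$ consists of the functions of the cell. The class $\G$ can be far larger.

\begin{example}[Mixed signals]
Let $y=\Phi(x,a,r)+N(0,I)$, where $\Phi$ is $L$-Lipschitz in $x$ and otherwise arbitrary. The total variation distance between two such Gaussians is at most the distance between their means. Hence every decoder $\psi(a,y)$ has profiles that are $L$-Lipschitz in $x$. Noise is not needed either. If $y=(x,a,\Phi(x,a,r))$, then $y$ contains the context and action verbatim, and every $1$-Lipschitz decoder $\psi(y)$ has profiles that are $(1+L)$-Lipschitz in $x$.
\end{example}

\subsection{Grounding Latent Reward via Pairwise Contrasts}

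If the reward function is $f$, then for every decoder the function $\E[\psi\mid z]$ lies in the convex set
\[
\M(f)=\{(1-f)g_0+fg_1:\ g_0,g_1\in\G\}.
\]
For $\psi^\star$ it lies in the convex subset $\M_\gamma(f)$ obtained by requiring $g_1-g_0\ge\gamma$. So $f$ can refute a rival $f'$ when $\M_\gamma(f)$ is far from $\M(f')$. Define
\[
\sigma(f,f')=\inf_{m\in\M_\gamma(f),\,m'\in\M(f')}\|m-m'\|_2,
\qquad
\D(f,f')^2=\sigma(f,f')^2+\sigma(f',f)^2 .
\]
A single linear statistic is enough for the refutation. This is why the size of $\G$ will not enter our bounds.

\begin{definition}[Contrast]
Let $\xi$ be auxiliary randomness that the learner draws given $z$. A \emph{contrast} for the ordered pair $(f,f')$ consists of functions $w(z,\xi)$ and $\tau(z,\xi)$ with $|\tau|\le|w|\le1$ such that, with $s^2=\E[w^2]$,
\[
\E[wm-\tau]\ge \frac{s^2}{10}\ \ \text{for all } m\in\M_\gamma(f),
\qquad
\E[wm-\tau]\le-\frac{s^2}{10}\ \ \text{for all } m\in\M(f').
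\]
We call $s=s(f,f')$ its \emph{strength}.
\end{definition}

We use two constructions. The first is the classical closest-pair test between convex sets \citep[see, e.g.,][]{gjn15}. Computing it requires knowledge of $\nu$.

\begin{proposition}[Projection contrasts]\label{prop:proj}
Every pair $(f,f')$ has a contrast of strength $\sigma(f,f')$.
\end{proposition}

The second is explicit and only requires the ability to perturb a sample. A random perturbation $z\mapsto z'$ is \emph{local} if, for $z\sim\nu$,
\begin{enumerate}
\item[(i)] every $g\in\G$ satisfies $|g(z)-g(z')|\le\gamma/8$ almost surely, and
\item[(ii)] the law of $(z',z)$ has a density $\lambda$ with respect to the law of $(z,z')$, and $|\lambda-1|\le\gamma/8$.
\end{enumerate}

\begin{proposition}[Local contrasts]\label{prop:local}
Let $f,f'$ be deterministic, let $S=\{f\ne f'\}$, and let $z\mapsto z'$ be local. Put
\[
e=\big(f(z)-f(z')\big)\1\{f'(z)=f'(z')\},\qquad w=\gamma e,\qquad \tau=\tfrac{\gamma^2}{2}\1\{e=1\}.
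\]
Then $(w,\tau)$ is a contrast for $(f,f')$, and $s(f,f')^2+s(f',f)^2=\gamma^2\Pr\big(\1_S(z)\neq\1_S(z')\big)$.
\end{proposition}

\begin{proof}[Proof Sketch]
The statistic looks only at nearby pairs across which $f$ predicts a jump and $f'$ predicts none. Under $f$, the decoder $\psi^\star$ changes by almost $\gamma$ across such a pair. Under $f'$, no decoder changes by more than $\gamma/8$. Feedback is never collected at $z'$, but by (ii) each pair occurs about equally often in both orders.
\end{proof}

\subsection{Symmetry Breaking}

Local contrasts see only where a function jumps. If the perturbation never leaves a cell, they cannot distinguish $f$ from $1-f$ on that cell. We remove this ambiguity as \citet{xie22} do.

\begin{assumption}[Baseline]\label{as:base}
The target function $f^\star\in\F$ satisfies $\E_\nu[f^\star\mid c]\le\frac12-\eta$ on every cell $c$, where $\eta>0$.
\end{assumption}

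When cells are actions, this says that every constant policy usually fails. When cells are contexts, it says that a random action usually fails. We use cells only for symmetry breaking and assume no independence within them.

\subsection{Comparison to Conditional Independence}

The covariance objective compares each context with an independently drawn one. That perturbation is local under conditional independence, but not for a Lipschitz mechanism.

\begin{example}[Failure of the covariance objective]
Fix an action. Let $x$ be uniform on $[0,1]$, $R=\1\{x\ge0.9\}$ and $y=(x,r)$. Let $\F$ contain $R$ and $f'=\1\{x\ge0.6\}$, and let $\Psi$ contain the two coordinates of $y$ and their complements. The covariances of $(R,r)$, $(R,x)$, $(f',r)$ and $(f',x)$ are $0.09$, $0.045$, $0.06$ and $0.12$. Even with unlimited data, the objective therefore selects the leaked context as the reward. Our assumptions hold here with $L=\gamma=1$.
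\end{example}

\subsection{Viewing Latent Reward as a Discontinuity}

For Lipschitz mechanisms, $\D$ has a geometric meaning. Let $\rho$ be a separable metric on $\X\times\A$. The cost of separating a set $S$ from its complement by distance $t$ is
\[
\cut_t(S)=\inf\{\nu(B):\ \rho(z,z')\ge t\ \text{ for all } z\in S\setminus B,\ z'\in S^c\setminus B\}.
\]

\begin{proposition}\label{prop:cut}
Let $\G$ consist of all $[0,1]$-valued functions that are $1$-Lipschitz for $\rho$. For deterministic $f,f'$ and $S=\{f\ne f'\}$,
\[
\tfrac{1}{16}\gamma^2\,\cut_{\gamma/4}(S)\ \le\ \D(f,f')^2\ \le\ 2\gamma^2\,\cut_\gamma(S).
\]
\end{proposition}

Thus two rewards are hard to distinguish exactly when their disagreement set has a small boundary. An isoperimetric inequality says that such a set, or its complement, is small.

\begin{definition}
A distribution $d_0$ on a separable metric space $\X$ is \emph{$h$-isoperimetric} if $d_0(B)\ge ht\min\{d_0(X_1),d_0(X_2)\}$ whenever $X_1,X_2,B$ partition $\X$ and all distances between $X_1$ and $X_2$ are at least $t$.
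\end{definition}

The standard Gaussian is $\sqrt{2/\pi}$-isoperimetric in every dimension \citep{borell75}. The image of an $h$-isoperimetric distribution under an $M$-Lipschitz map is $(h/M)$-isoperimetric.

Replacing an exclusion restriction by continuity is the idea behind regression discontinuity designs \citep{hahn01}. Estimating an unknown jump boundary is also a classical problem \citep{kt93,gvd23}, studied for an observed response and, typically, in fixed dimension. Expansion under perturbations is used in the theory of self-training and contrastive learning \citep{wei21,haochen21}. There, perturbations are assumed to rarely cross the true class boundary. Here the crossings are the source of information.

\section{Main Algorithm}\label{sec:alg}

Algorithm~\ref{alg} runs all pairwise contrasts and selects the reward function that is least refuted. The selection rule follows estimation by testing \citep{birge06,bbs17}. The algorithm never estimates the mechanism and never commits to one decoder.

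\begin{algorithm}[h]
\caption{IGL with fully inclusive feedback}\label{alg}
\textbf{Input:} batch $\mathcal D$; contrasts $(w_{f,f'},\tau_{f,f'})$ for all $f,f'\in\F$; optionally, a partition into cells.
\begin{algorithmic}[1]
\State Draw $\xi$ independently for each sample.
\State For each pair, set $J(f,f')\gets\max_{\psi\in\Psi}\E_{\mathcal D}[w_{f,f'}\psi-\tau_{f,f'}]$.
\State $\hat f\gets\arg\min_{f\in\F}\max_{f'\in\F}\,[J(f',f)-J(f,f')]$. \Comment{Reward discovery}
\State $\tilde f\gets1-\hat f$ on cells where $\hat f$ has mean above $\frac12$, and $\tilde f\gets\hat f$ elsewhere. \Comment{Symmetry breaking}
\State Output $\hat\pi=\pi_{\tilde f}$. If no cells are given, $\tilde f=\hat f$.
\end{algorithmic}
\end{algorithm}

\paragraph{Guarantees for smooth mechanisms}
We treat three settings. Each has a factor $\kappa$ that measures the cost of giving up independence.
\begin{enumerate}
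\item[(a)] \emph{Known contexts.} There are $K$ actions, which are the cells. The class $\G$ consists of the functions that are $L$-Lipschitz in $x$ and arbitrary in $a$. The distribution $d_0$ is known and $h$-isoperimetric. We use projection contrasts, and $\kappa=1+L/(h\gamma)$.
\item[(b)] \emph{Unknown contexts.} As in (a), except that $\X=\mathbb R^p$ and $d_0$ is unknown, with a $\beta$-Lipschitz log-density. We use local contrasts, moving $x$ to a uniform point within distance $\gamma/(16(L+\beta))$. Step 4 uses empirical means over the $n$ contexts, and we require $n\ge2\eta^{-2}\log(2K|\F|/\delta)$. Here $\kappa=1+(L+\beta)\sqrt p/(h\gamma)$.
\item[(c)] \emph{Continuous actions.} $\A=[0,1]^p$ and the cells are the contexts. The class $\G$ consists of the functions that are $L$-Lipschitz in $a$ for $\ell_\infty$ and arbitrary in $x$. The distribution $d_0$ is arbitrary and unknown. We use local contrasts, adding to $a$ a uniform point of $[-\frac1k,\frac1k]^p$ with $k=\lceil 8L/\gamma\rceil$ and reflecting at the faces of the cube. Here $\kappa=1+L/\gamma$.
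\end{enumerate}
Setting (c) models the eye tracker: the action is a cursor position, and the reward indicates whether it lies on the intended key.

\begin{theorem}\label{thm:smooth}
In setting (a), (b) or (c), with $L>0$, suppose Assumptions~\ref{as:mech} and~\ref{as:signal} hold. Let $\F$ be any finite class of deterministic functions, and let $f^\star\in\F$ satisfy Assumption~\ref{as:base}. Then, with probability at least $1-2\delta$,
\[
V(\pi^\star)-V(\hat\pi)\le\frac{CK\kappa}{\eta\gamma^2}\left(\frac{\dF}{n}+\|R-f^\star\|_1\right).
\]
\end{theorem}

The theorem needs no separability condition, and $R$ need not belong to $\F$. It also covers substantial label noise if the noise is smooth. Suppose $R=(1-f^\star)R_0+f^\star R_1$ with $R_0,R_1\in\G$ and $R_1-R_0\ge\gamma_0$. Regard $f^\star(z)$ as the latent reward. The profiles become $(1-R_i)g_{\psi,0}+R_ig_{\psi,1}$ for $i\in\{0,1\}$, so the assumptions hold with $2L$ and $\gamma\gamma_0$. Hence $f^\star$ is still learned at rate $1/n$.

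\begin{proof}[Proof Sketch]
The proof has three steps. The first holds for every $\G$ and for stochastic rewards.

\begin{lemma}[Discovering the reward]\label{lem:tour}
Under Assumptions~\ref{as:mech} and~\ref{as:signal}, for any contrasts and any fixed $f^\star\in\F$, with probability at least $1-\delta$,
\[
s(f^\star,\hat f)^2+s(\hat f,f^\star)^2\le C\big(\dF/n+\|R-f^\star\|_2^2\big).
\]
\end{lemma}

For smooth mechanisms this says that $\hat f$ and $f^\star$ jump in nearly the same places. The second step shows that they are then nearly equal, or nearly complementary, on a typical cell. Let $q=\Pr_\nu(\hat f\ne f^\star\mid c)$, a function of the cell.

\begin{lemma}[From boundary to volume]\label{lem:vol}
In settings (a), (b) and (c), $\E_\nu[q(1-q)]\le C\kappa\gamma^{-2}\big(s(f^\star,\hat f)^2+s(\hat f,f^\star)^2\big)$.
\end{lemma}

\begin{lemma}[Breaking the symmetry]\label{lem:sym}
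Under the hypotheses of Theorem~\ref{thm:smooth}, with probability at least $1-\delta$, $\|\tilde f-f^\star\|_1\le\frac2\eta\E_\nu[q(1-q)]$.
\end{lemma}

The theorem follows from these lemmas and \eqref{eq:greedy}.
\end{proof}

\paragraph{Guarantees for hard rewards}
Discrete or clustered contexts may have no useful isoperimetry. Hardness of the reward can take its place. A \emph{weak rule} is a function $\phi(g_1,g_2,g_3,g_4)$, where $g_i\in\G$ and $\phi:[0,1]^4\to[0,1]$ is $(6/\gamma)$-Lipschitz for $\ell_\infty$. Let $\W$ be the set of weak rules. For $\eta\in(0,\frac12]$, $\Delta\in(0,1]$ and $\zeta\ge0$, call $f$
\begin{align*}
\text{\emph{hard} if}\quad&\E_\nu[uf]\le(\tfrac12-\eta)\E_\nu[u]+\zeta&&\text{for all }u\in\W,\\
\text{\emph{separable} if}\quad&\|vf-u\|_2\ge\Delta\,\E_\nu[v]-\zeta&&\text{for all }u,v\in\W .
\end{align*}
Hardness says that no weak rule selects a region in which actions usually succeed. Separability says that no weak rule selects a region in which another weak rule computes $f$.

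\begin{theorem}\label{thm:hard}
Suppose Assumptions~\ref{as:mech} and~\ref{as:signal} hold, $\nu$ is known, $R\in\F$, and every $f\in\F$ is hard. Run Algorithm~\ref{alg} with projection contrasts and no cells. With probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] if $\F$ is deterministic, then $V(\pi^\star)-V(\hat\pi)\le\frac{CK}{\eta}\big(\frac{\dF}{\gamma^2n}+\zeta\big)$;
\item[(ii)] if $\gamma=1$ and $R$ is separable, then $V(\pi^\star)-V(\hat\pi)\le\frac{CK}{\eta\Delta}\big(\sqrt{\dF/n}+\zeta\big)$.
\end{enumerate}
\end{theorem}

Since $\nu$ and $\G$ are known, functions that are not hard can be discarded in advance. The real requirement is that $R$ be hard.

Under conditional independence, $\W=\G$ consists of the functions of the cell. With $\zeta=0$, hardness is then Assumption~\ref{as:base}, and separability follows from $\mathrm{Var}(R\mid c)\ge\Delta^2$. So Theorem~\ref{thm:hard} applies to all three earlier models at once. It also applies when nothing is independent.

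\begin{example}[Circuits]
Suppose each decoder, composed with the mechanism, is a randomized Boolean circuit of size at most $M$, counting its inputs. Take $\G$ to be the convex hull of the circuits of size $M$. Sampling $O((\gamma\zeta)^{-2})$ circuits for each $g_i$ and tabulating $\phi$ approximates any weak rule to accuracy $\zeta$ in $L^1(\nu)$. It therefore suffices, after changing $\zeta$ by a constant factor, that $R$ be hard for circuits of size $M\cdot\mathrm{poly}(1/(\gamma\zeta))$. The mechanism may copy, hash or mix $x$, $a$ and $r$ in any way its size allows.
\end{example}

\section{Lower Bounds}\label{sec:lower}

No algorithm can distinguish rewards that are close in $\D$, so this distance characterizes the problem.

\begin{theorem}\label{thm:char}
Fix a known $\nu$, a class $\G$ as in Assumption~\ref{as:mech}, and $\gamma$.
\begin{enumerate}
\item[(i)] If Assumptions~\ref{as:mech} and~\ref{as:signal} hold and $R\in\F$, then with projection contrasts $\D(R,\hat f)^2\le C\dF/n$ with probability at least $1-\delta$.
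\item[(ii)] Suppose $\D(f,f')^2\le1/(2n)$. There are a class of two decoders and two environments, with rewards $f$ and $f'$, whose batches are within total variation distance $\frac12$. Both satisfy Assumption~\ref{as:mech}, and Assumption~\ref{as:signal} with $\gamma/4$.
\item[(iii)] If $f,f'$ are deterministic and $\D(f,f')\le1/(5n)$, the conclusion of (ii) holds with $\gamma$ in place of $\gamma/4$.
\end{enumerate}
\end{theorem}

Consider a finite class of distinct deterministic rewards. By (i) and (iii), the reward can be identified with probability tending to one, for every finite $\Psi$ and uniformly over mechanisms, \emph{if and only if} $\D(f,f')>0$ for all $f\ne f'$. By (i) and (ii), the number of samples needed is $1/\min_{f\ne f'}\D(f,f')^2$, up to a factor $O(\dF)$ and a factor $4$ in $\gamma$.

Theorem~\ref{thm:char} also shows why Theorem~\ref{thm:smooth} needs both jumps and isoperimetry. If $f,f'\in\G$, then $\gamma f\in\M_\gamma(f)\cap\M(f')$ and symmetrically, so $\D(f,f')=0$. Rewards that are as smooth as the mechanism cannot be grounded. Next, suppose a set $X_1$ of contexts lies at distance $\gamma/L$ from the rest of the support. By Proposition~\ref{prop:cut}, rewarding one action on $X_1$ cannot be distinguished from rewarding another.

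Finally, the rate in setting (a) is optimal.

\begin{theorem}\label{thm:minimax}
Let $K\ge2$, $\gamma\le\frac14$, $L,h>0$ and $N,n\ge1$. There is an instance of setting (a) with a deterministic class of size $|\F|=K^N$, with $|\Psi|=1$ and $\eta=\frac14$, that has the following property. For every learner, some environment with $f^\star=R\in\F$ satisfies Assumptions~\ref{as:mech}--\ref{as:base} and
\[
\E[V(\pi^\star)-V(\hat\pi)]\ge\min\Big\{\frac1{32},\ \frac{1}{400}\cdot\frac{L}{h\gamma}\cdot\frac{K\log|\F|}{\gamma^2n\log K}\Big\}.
\]
\end{theorem}

For $L\ge h\gamma$ this matches Theorem~\ref{thm:smooth} up to the factor $\log K$. The factor $L/(h\gamma)$ must be paid even when the decoder is known.

\section{Discussion}\label{sec:disc}

Conditional independence is one way to ensure that a mechanism cannot imitate a reward function. Continuity and bounded complexity are two others, and both allow the feedback to contain the entire interaction. In each case the learner pays for the sizes of $\F$ and $\Psi$ but does not have to learn the mechanism.

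The results have limits. They do not contain the theorem of \citet{xie22}, which under conditional independence needs neither a class $\F$ that approximates $R$ nor knowledge of $d_0$. Setting (a) and Theorems~\ref{thm:hard} and~\ref{thm:char} assume that $d_0$ is known, and we do not know whether the factor $\sqrt p$ in setting (b) is necessary. We have not shown that the dependence on $\eta$, on $\log|\Psi|$ or on $\|R-f^\star\|_1$ is optimal. Our guarantees are statistical: Algorithm~\ref{alg} enumerates $\F\times\F\times\Psi$, projection contrasts may be expensive to compute, and we report no experiments. An oracle-efficient version of local contrasts is a natural next step.

\appendix
\section{Detailed Proofs}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:proj}]
The closures of $\M_\gamma(f)$ and $\M(f')$ in $L^2(\nu)$ are nonempty, bounded and convex, hence weakly compact. So they contain a closest pair $m_1,m_0$, and both functions are $[0,1]$-valued. Put $w=m_1-m_0$ and $\tau=w(m_0+m_1)/2$. Then $|\tau|\le|w|\le1$ and $\|w\|_2=\sigma(f,f')$.

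First-order optimality gives $\E[wm]\ge\E[wm_1]$ for $m\in\M_\gamma(f)$ and $\E[wm]\le\E[wm_0]$ for $m\in\M(f')$. Finally, $\E[wm_1-\tau]=\|w\|_2^2/2=-\E[wm_0-\tau]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Clearly $|\tau|\le|w|\le1$. Exchanging $z$ and $z'$ changes the sign of $e$. By (ii), every bounded $m$ therefore satisfies $\E[m(z)\1\{e=-1\}]=\E[\lambda\, m(z')\1\{e=1\}]$. Hence
\[
\E[wm-\tau]=\gamma\,\E\big[\1\{e=1\}\big(m(z)-\lambda m(z')-\gamma/2\big)\big].
\]
On $\{e=1\}$ we have $f(z)=1$, $f(z')=0$ and $f'(z)=f'(z')$. If $m\in\M_\gamma(f)$, then (i) gives $m(z)-m(z')=g_1(z)-g_0(z')\ge7\gamma/8$. If $m\in\M(f')$, the same $g_r$ is used at both points, so $m(z)-m(z')\le\gamma/8$. Replacing $m(z')$ by $\lambda m(z')$ changes these bounds by at most $\gamma/8$.

The displayed quantity is thus at least $\frac{\gamma^2}4\Pr(e=1)$ in the first case and at most $-\frac{\gamma^2}4\Pr(e=1)$ in the second. By (ii), $s^2=\gamma^2\Pr(e\ne0)\le\frac{17}{8}\gamma^2\Pr(e=1)$, so $\frac{\gamma^2}4\Pr(e=1)\ge s^2/10$.

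For the last claim, $\1_S(z)\ne\1_S(z')$ holds exactly when one of $f,f'$ changes between $z$ and $z'$ and the other does not.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cut}]
\emph{Lower bound.} Take any $m_1\in\M_\gamma(f)$, $m_1'\in\M(f')$, $m_2'\in\M_\gamma(f')$ and $m_2\in\M(f)$. Let
\[
B=\{|m_1-m_1'|\ge\gamma/4\}\cup\{|m_2-m_2'|\ge\gamma/4\}.
\]
Suppose $z\in S\setminus B$ and $z'\in S^c\setminus B$ satisfy $\rho(z,z')<\gamma/4$. Exactly one of $f,f'$ changes between the two points, and by symmetry we may assume it is $f$. Then $|m_1(z)-m_1(z')|>3\gamma/4$ and $|m_1'(z)-m_1'(z')|<\gamma/4$. This contradicts $|m_1-m_1'|<\gamma/4$ at both points. So no such pair exists, and Markov's inequality gives
\[
\cut_{\gamma/4}(S)\le\nu(B)\le16\gamma^{-2}\big(\|m_1-m_1'\|_2^2+\|m_2-m_2'\|_2^2\big).
\]
Now take the infimum over the four functions.

\emph{Upper bound.} Let $B$ be feasible for $\cut_\gamma(S)$. For $r\in\{0,1\}$, put $E_r=\{f=1,f'=r\}\setminus B$ and $g_r(z)=(\gamma-\rho(z,E_r))_+$, with $g_r=0$ if $E_r$ is empty. Then $m'=(1-f')g_0+f'g_1\in\M(f')$.

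Consider $z\notin B$ with $f'(z)=r$. If $f(z)=1$, then $z\in E_r$ and $m'(z)=\gamma$. If $f(z)=0$, then $z$ and $E_r$ lie on opposite sides of $S$, so $m'(z)=0$. Thus $|m'-\gamma f|\le\gamma\1_B$. Since $\gamma f\in\M_\gamma(f)$, we get $\sigma(f,f')^2\le\gamma^2\nu(B)$. The same argument bounds $\sigma(f',f)^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tour}]
Let $\iota=\dF/n$ and $\alpha=\|R-f^\star\|_2$. Fix a decoder $\psi$ and a contrast $(w,\tau)$ of strength $s$ for an ordered pair that contains $f^\star$. There are at most $2|\F||\Psi|$ such choices. The variable $U=w\psi-\tau$ satisfies $|U|\le2$ and $\E[U^2]\le4s^2$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ all choices satisfy
\[
|\E_{\mathcal D}[U]-\E[U]|\le s\sqrt{8\iota}+3\iota .
\]
Let $m_\psi=(1-f^\star)g_{\psi,0}+f^\star g_{\psi,1}$. Then $|\E[\psi\mid z]-m_\psi|\le|R-f^\star|$. Since $\xi$ and $y$ are independent given $z$, Cauchy--Schwarz gives $|\E[U]-\E[wm_\psi-\tau]|\le s\alpha$. Using $st\le s^2/20+5t^2$ with $t=\sqrt{8\iota}+\alpha$,
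\[
|\E_{\mathcal D}[U]-\E[wm_\psi-\tau]|\le s^2/20+\varepsilon,\qquad \varepsilon:=83\iota+10\alpha^2 .
\]
Every $m_\psi$ lies in $\M(f^\star)$, and $m_{\psi^\star}\in\M_\gamma(f^\star)$. By the definition of a contrast, every $f\in\F$ satisfies
\[
J(f^\star,f)\ge\frac{s(f^\star,f)^2}{20}-\varepsilon,\qquad J(f,f^\star)\le-\frac{s(f,f^\star)^2}{20}+\varepsilon .
\]
So the objective in Step 3 is at most $2\varepsilon$ at $f^\star$, and therefore also at $\hat f$. At $\hat f$ it is at least
\[
J(f^\star,\hat f)-J(\hat f,f^\star)\ge\tfrac1{20}\big(s(f^\star,\hat f)^2+s(\hat f,f^\star)^2\big)-2\varepsilon .
\]
The sum of the squared strengths is thus at most $80\varepsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vol}]
Let $S=\{\hat f\ne f^\star\}$ and $\Sigma=s(f^\star,\hat f)^2+s(\hat f,f^\star)^2$. In settings (a) and (b), write $S_a\subseteq\X$ for the section of $S$ at action $a$, so that $q=d_0(S_a)$ on that cell. Suppose that deleting a set $B_a\subseteq\X$ separates $S_a$ from its complement by distance $t$. Isoperimetry gives $d_0(B_a)\ge ht\,(\min\{q,1-q\}-d_0(B_a))$, and so
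\begin{equation}\label{eq:iso}
q(1-q)\le\min\{q,1-q\}\le\Big(1+\frac1{ht}\Big)d_0(B_a).
\end{equation}

\emph{Setting (a).} The class $\G$ is the $1$-Lipschitz class for the metric $\rho$ that equals $\min\{1,L\,\mathrm{dist}(x,x')\}$ when $a=a'$ and equals $1$ otherwise. If $B$ is feasible for $\cut_{\gamma/4}(S)$, its sections satisfy \eqref{eq:iso} with $t=\gamma/(4L)$. Average over $a$ and take the infimum over $B$. Propositions~\ref{prop:proj} and~\ref{prop:cut} then give
\[
\E[q(1-q)]\le\Big(1+\frac{4L}{h\gamma}\Big)\cut_{\gamma/4}(S)\le\Big(1+\frac{4L}{h\gamma}\Big)\frac{16\,\Sigma}{\gamma^2}.
\]

\emph{Setting (b).} Let $b=\gamma/(16(L+\beta))$ be the radius. Condition (i) holds because $Lb\le\gamma/16$. The density $\lambda$ is the ratio of the densities of $d_0$ at $x'$ and at $x$. It lies between $e^{-\gamma/16}$ and $e^{\gamma/16}$, so (ii) holds.

We use the conductance argument of \citet{ls93}. Let $B_a$ be the set of $x$ from which the perturbation crosses between $S_a$ and its complement with probability at least $\frac14$. By Markov's inequality and Proposition~\ref{prop:local}, the average of $d_0(B_a)$ over $a$ is at most $4\Sigma/\gamma^2$.

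Take $x_1\in S_a\setminus B_a$ and $x_2\in S_a^c\setminus B_a$. The uniform distributions on their balls give $S_a$ probabilities that differ by more than $\frac12$. On each line parallel to $x_1-x_2$, the part of one ball that lies outside the other has length at most $\|x_1-x_2\|$. So their total variation distance is at most $\|x_1-x_2\|\,v_{p-1}/(b\,v_p)\le\|x_1-x_2\|\sqrt p/b$, where $v_p$ is the volume of the unit ball in $\mathbb R^p$. Hence $\|x_1-x_2\|\ge b/(2\sqrt p)$, and \eqref{eq:iso} gives
\[
\E[q(1-q)]\le\Big(1+\frac{2\sqrt p}{hb}\Big)\frac{4\Sigma}{\gamma^2}.
\]

\emph{Setting (c).} Let $F$ map each coordinate to its distance from the nearest even integer. The perturbation is $a'=F(a+\xi/k)$, with $\xi$ uniform on $[-1,1]^p$. Since $\|a'-a\|_\infty\le1/k$, condition (i) holds.

Let $\theta$ be uniform on the torus $(\mathbb R/2\mathbb Z)^p$ and independent of $\xi$. Put $a_j=F(\theta+j\xi/k)$ for $0\le j\le k$. The map $F$ is even and the law of $\xi$ is symmetric in each coordinate, so $(a_0,a_1)$ has the law of $(a,a')$. Each point $\theta+j\xi/k$ is uniform and independent of $\xi$. Therefore all the pairs $(a_j,a_{j+1})$ have this same law. So does $(a_1,a_0)$, by the symmetry of $\xi$, and thus (ii) holds with $\lambda=1$.

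We now subdivide, as \citet{ko12} do for Gaussian noise. Since $\xi$ is uniform modulo $2$, the endpoints $a_0$ and $a_k$ are independent. Given $x$, they lie on opposite sides of $S$ with probability $2q(1-q)$. In that event one of the $k$ steps crosses. A union bound and Proposition~\ref{prop:local} give $2\,\E[q(1-q)]\le k\Sigma/\gamma^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
In settings (a) and (c), the means in Step 4 are exact. In setting (b), Hoeffding's inequality shows that all $K|\F|$ empirical means are accurate to within $\eta/2$ with probability at least $1-\delta$. In each case $\tilde f$ has mean at most $\frac12+\frac\eta2$ on every cell.

By Assumption~\ref{as:base}, $\tilde q=\Pr(\tilde f\ne f^\star\mid c)\le1-\eta/2$. Also $\tilde q\in\{q,1-q\}$. Hence $\tilde q\le\frac2\eta\tilde q(1-\tilde q)=\frac2\eta q(1-q)$, and averaging over cells proves the lemma.
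\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Since $\|R-f^\star\|_2^2\le\|R-f^\star\|_1$, Lemmas~\ref{lem:tour}--\ref{lem:sym} show that, with probability at least $1-2\delta$,
\[
\|\tilde f-f^\star\|_1\le\frac{C\kappa}{\eta\gamma^2}\Big(\frac{\dF}{n}+\|R-f^\star\|_1\Big).
\]
Apply \eqref{eq:greedy} together with $\|R-\tilde f\|_1\le\|R-f^\star\|_1+\|\tilde f-f^\star\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By Proposition~\ref{prop:proj} and Lemma~\ref{lem:tour}, $\D(R,\hat f)^2\le C\dF/n$ with probability at least $1-\delta$. By \eqref{eq:greedy}, it remains to bound $\|f-f'\|_1$ in terms of $\D(f,f')$, where $f=R$ and $f'=\hat f$.

(i) Take $m=(1-f)g_0+fg_1\in\M_\gamma(f)$ and $m'=(1-f')g_0'+f'g_1'\in\M(f')$. Let $B=\{|m-m'|>\gamma/3\}$, so that $\nu(B)\le9\|m-m'\|_2^2/\gamma^2$. Let $u\in\W$ be the function $3|g_0-g_0'|/\gamma-1$ clipped to $[0,1]$.

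Outside $B$, $f=f'=0$ implies $u=0$. Thus $u\le\1_B+uf+uf'$, and hardness of $f$ and $f'$ gives $2\eta\,\E[u]\le\nu(B)+2\zeta$. Outside $B$, $f=1$ and $f'=0$ imply $g_0'\ge g_1-\gamma/3\ge g_0+2\gamma/3$, so $u=1$. Therefore
\[
\nu(f=1,f'=0)\le\nu(B)+\E[u]\le(\nu(B)+\zeta)/\eta .
\]
Take the infimum over $m,m'$ and add the same bound with $f$ and $f'$ exchanged. This gives $\|f-f'\|_1\le\big(9\D(f,f')^2/\gamma^2+2\zeta\big)/\eta$.

(ii) For $\gamma=1$ we have $\M_\gamma(f)=\{f\}$ and $\M_\gamma(f')=\{f'\}$. So for any $\varepsilon>\D(f,f')$ we can write
\[
f'=g_0+bf+e,\qquad f=g_0'+b'f'+e',\qquad\|e\|_2,\|e'\|_2\le\varepsilon,
\]
where $b=g_1-g_0$, $b'=g_1'-g_0'$ and $g_0,g_1,g_0',g_1'\in\G$. The functions
\[
v=\tfrac12(1-bb'),\qquad \bar g=\tfrac12(g_0'+b'g_0),\qquad u=\max\{-b,0\}
\]
take values in $[0,1]$ and are $2$-Lipschitz in these four arguments, so they belong to $\W$. Substituting the first equation into the second gives $vf-\bar g=(b'e+e')/2$. Separability of $f$ yields $\E[v]\le(\varepsilon+\zeta)/\Delta$. Note also that $1-|b|\le2v$.

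The function $m=g_0+bf=(1-f)g_0+fg_1$ satisfies
\[
|m-f|\le g_0+1-g_1=1-b,\qquad |m-(1-f)|\le1-g_0+g_1=1+b .
\]
Where $u>0$ we have $1+b\le2v$, so the second inequality gives $1\le f+f'+|e|+2v$. Thus $u\le uf+uf'+|e|+2v$ everywhere, and hardness gives $2\eta\,\E[u]\le2\zeta+\varepsilon+2\E[v]$. Since $1-b=1-|b|+2u\le2v+2u$, the first inequality gives
\[
\|f-f'\|_1\le\varepsilon+2\E[v]+2\E[u]\le\frac{6(\varepsilon+\zeta)}{\eta\Delta}.
\]
Let $\varepsilon$ decrease to $\D(f,f')$.
\end{proof}

The remaining proofs use Pinsker's inequality and the bound $\mathrm{KL}(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(v))\le\frac{(u-v)^2}{v(1-v)}\le\frac{16}3(u-v)^2$ for $v\in[\frac14,\frac34]$.

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Part (i) follows from Proposition~\ref{prop:proj} and Lemma~\ref{lem:tour}. For the other parts, choose $m_1\in\M_\gamma(f)$, $m_1'\in\M(f')$, $m_2'\in\M_\gamma(f')$ and $m_2\in\M(f)$ so that
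\[
\varepsilon^2=\|m_1-m_1'\|_2^2+\|m_2-m_2'\|_2^2
\]
is as close to $\D(f,f')^2$ as needed. Let $g_{j,0},g_{j,1}\in\G$ define $m_j$. We describe the environment with reward $f$. The one with reward $f'$ is built in the same way from $m_1'$ and $m_2'$. Decoder $1$ is informative in the first environment and decoder $2$ in the second.

(ii) Let $y=(j,b)$, where $j$ is uniform on $\{1,2\}$ and $b\sim\mathrm{Ber}(\frac14+\frac12g_{j,r}(z))$. Let $\psi_i(y)=b\,\1\{j=i\}$. Its profiles are $\frac18+\frac14g_{i,r}$. These lie in $\G$, being convex combinations of $g_{i,r}$ and the constant $\frac16$. The informative decoder has advantage at least $\gamma/4$.

Given $(z,j)$, the bit $b$ has mean $\frac14+\frac12m_j$ in one environment and $\frac14+\frac12m_j'$ in the other. So the batches have KL divergence at most $\frac23n\varepsilon^2$. Taking $\varepsilon^2\le3/(4n)$ makes their total variation distance at most $\frac12$.

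(iii) Let $y=(y_1,y_2)$ consist of conditionally independent bits with means $g_{j,r}(z)$, and let $\psi_j(y)=y_j$. The assumptions hold with advantage $\gamma$. Since $z$ determines $r$, the law of $y$ given $z$ is $\mathrm{Ber}(m_1)\otimes\mathrm{Ber}(m_2)$ in one environment and $\mathrm{Ber}(m_1')\otimes\mathrm{Ber}(m_2')$ in the other. The batches are within total variation distance $n(\|m_1-m_1'\|_1+\|m_2-m_2'\|_1)\le2n\varepsilon$. Take $\varepsilon\le1/(4n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Contexts.} Let $\X$ consist of $N$ segments of length $1/h$ joined at a common endpoint $o$, with the path metric. Write $x=(j,\ell)$ for the point on segment $j$ at depth $\ell$ from $o$. The distribution $d_0$ spreads mass
\[
\omega=\min\Big\{\frac1{4N},\ \frac{KL}{50h\gamma^3n}\Big\}
\]
uniformly over each segment and puts the remaining mass, at least $\frac34$, on $o$.

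To check isoperimetry, let $X_1,X_2$ be nonempty and at distance at least $t$, so that $ht\le2$. If $o\in B$, then $d_0(B)\ge\frac34$ while $\min_id_0(X_i)\le\frac18$, and the inequality holds. Otherwise we may assume $o\in X_1$. On a segment that meets $X_2$, let $\ell^*\ge t$ be the infimum of the depths of its points in $X_2$. All depths in $(\ell^*-t,\ell^*)$ then belong to $B$, and they have mass $ht\omega$. Summing over these segments gives $d_0(B)\ge ht\,d_0(X_2)$.

\emph{Environments.} For $v\in\A^N$, let $f_v((j,\ell),a)=\1\{\ell\ge\frac1{2h},\ a=v_j\}$, and let $\F=\{f_v\}$. Each action has mean reward at most $\frac18$, so Assumption~\ref{as:base} holds. Put $\varphi(\ell)=\min\{\gamma,L(\ell-\frac1{2h})_+\}$. In environment $v$, the reward is $f_v$ and the feedback is one bit with
\[
\Pr(y=1\mid z,r)=\tfrac14+\gamma r+\varphi(\ell)\,\1\{a\ne v_j\}.
\]
The single decoder $\psi(y)=y$ satisfies Assumptions~\ref{as:mech} and~\ref{as:signal}. On each segment, the mean feedback of the correct action jumps by $\gamma$ at the midpoint. The mean feedback of every other action follows the ramp $\varphi$.

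\emph{Information bound.} Fix $j$ and all coordinates of $v$ other than $v_j$. Let $P_{\bar a}$ be the law of the batch when $v_j=\bar a$. Let $P_0$ be the law in which every action follows the ramp on segment $j$. The mean feedback under $P_{\bar a}$ and $P_0$ differs only on segment $j$, for $a=\bar a$ and $0\le\ell-\frac1{2h}\le\gamma/L$. This set has $\nu$-measure at most $\omega h\gamma/(KL)$. On it, the two means lie in $[\frac14,\frac12]$ and differ by at most $\gamma$. Hence
\[
\mathrm{KL}(P_0\|P_{\bar a})\le\frac{16}3\cdot\frac{n\omega h\gamma^3}{KL}\le\frac18,
\]
and the total variation distance is at most $\frac14$.

Let $T_{\bar a}$ be the probability that the output policy plays $\bar a$ at a uniform point of the outer half of segment $j$. Since $\sum_{\bar a}T_{\bar a}=1$,
\[
\frac1K\sum_{\bar a}\E_{P_{\bar a}}[T_{\bar a}]\le\frac1K\sum_{\bar a}\E_{P_0}[T_{\bar a}]+\frac14\le\frac34 .
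\]
For uniformly random $v$, each segment therefore contributes at least $\frac\omega2\cdot\frac14$ to the expected suboptimality. The total is at least $N\omega/8$. This is the stated bound, because $N=\log|\F|/\log K$.
\end{proof}

\end{document}
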